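\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,tikz}
\usetikzlibrary{positioning}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{standingassumption}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\text{s.t.}}

\begin{document}

\title[The Price of Pessimistic Coupling Constraints]{The Price of Coupling
  Constraints in Pessimistic Integer Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Coupling constraints can be eliminated from pessimistic linear bilevel
  problems by copying the lower level once per constraint.
  We study which part of this cost is unavoidable for bounded linear problems
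  with integer variables.
  In fixed dimension, optimistic problems and pessimistic problems without
  coupling constraints can be solved in polynomial time.
  We prove that pessimistic problems with coupling constraints are NP-complete,
  even if the leader has one variable and the follower solves a knapsack
  problem with three item types.
  Moreover, $m$~coupling constraints can always be removed from a feasible
  problem by adding $\lceil \log_2 m\rceil+1$ binary variables to the lower
  level.
  This is optimal up to a factor of order $\log\log m$, without any
  complexity-theoretic assumption.
  For our instances, every mixed-integer linear bilevel problem with a bounded
  lower level and the same optimal solutions that is optimistic or has no
  coupling constraints needs $\Omega(\log m/\log\log m)$ lower-level
  variables, unless it has more than $m/2$ integer upper-level variables or
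  size larger than~$2^{\sqrt m}$.
\end{abstract}

\keywords{Bilevel optimization, Pessimistic bilevel optimization, Coupling
  constraints, Integer programming in fixed dimension}
\subjclass[2020]{90C10, 90C60, 91A65}

\maketitle

\section{Introduction}

In a bilevel problem, a leader commits to a decision and a follower responds by
solving an optimization problem that depends on this decision; see
\cite{Dempe} for an introduction.
Two modeling choices shape the resulting problem.
The first concerns ties.
An optimistic leader may select among the optimal responses, whereas a
pessimistic leader has to be prepared for all of them~\cite{Wiesemann}.
The second is whether the upper level contains coupling constraints, i.e.,
constraints that involve the response.

For continuous linear problems, neither choice limits the sets of optimal
solutions that can be modeled at polynomial size.
Zeng~\cite{Zeng} turns pessimistic problems into optimistic ones, and Henke,
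Lefebvre, Schmidt, and Thürauf remove the coupling constraints from
optimistic~\cite{HenkeOpt} and from pessimistic~\cite{HenkePess} problems.
There is, however, an asymmetry in these results.
Optimistic coupling constraints are removed with one new variable, whereas
$m$~pessimistic ones lead to $m$~copies of the lower level.
This matters most if the follower has integer variables, because the known
polynomial-time algorithms then rely on the number of variables being fixed.

In this regime, optimistic integer bilevel problems are tractable.
This is shown by Köppe, Queyranne, and Ryan~\cite{KQR} using parametric integer
programming~\cite{Kannan,ES}; see also~\cite{SC} for recent complexity results.
Gaps between the optimistic and the pessimistic model have been studied for
continuous problems with a growing number of variables on one
level~\cite{KP} and for problems with several followers~\cite{ASS}.
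The work closest to ours is by Nguyen and Pak~\cite{NPalt}, who prove that
counting the projections of the integer points in a difference $Q\setminus P$
of two polytopes is \#P-complete in fixed dimension.
If $Q$ is read as the lower level and $P$ as the coupling constraints, hardness
for followers with arbitrarily many constraints is implicit in their
construction, and we do not claim this statement as new.

We show that the asymmetry is inherent, and we determine its size up to a doubly
logarithmic factor.
For bounded linear problems with integer variables, we obtain three results.
First, the pessimistic problem with coupling constraints is NP-complete even if
the leader chooses one integer and the follower fills a knapsack of this
capacity with three item types (Theorem~\ref{thm:hard}).
Thus, the number of coupling constraints is the only dimension of the problem
that grows.
The problem becomes polynomially solvable if there are two item types, if the
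number of coupling constraints is fixed, or if the leader is optimistic.
Second, the $m$~copies of the lower level can be replaced by
$\lceil\log_2 m\rceil+1$ binary variables (Theorem~\ref{thm:upper}).
Third, and this is our main result, no reformulation can do much better.
There are instances with four variables and $m$~coupling constraints for which
every mixed-integer linear bilevel problem with a bounded lower level and the
same optimal solutions, up to projection, satisfies
\[
  p+(r+1)\,(q+1)^{O(q)}\log_2 s\ \geq\ m
\]
(Theorem~\ref{thm:lower}).
Here, $p$ is its number of integer upper-level variables, $q$ its number of
lower-level variables, $r$ its number of pessimistic coupling constraints, and
$s$ its encoding length.
The bound is unconditional.
In fixed dimension, it shows that removing the coupling constraints, or
switching to the optimistic model, requires exponential size.

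Several ideas from the literature enter the proofs.
Continued fractions are used to encode hard problems in few integer variables
in~\cite{NPshort}, and the logarithmic encoding of a disjunction is classic; see,
e.g.,~\cite{VN}.
The lower bound extends the midpoint argument of Lubin, Vielma, and
Zadik~\cite{LVZ} from single-level to bilevel formulations.
To this end, we use short lists of flat directions in the spirit
of~\cite{Kannan,ES}.

\section{Problem Statement}

Let $X$ be the set of integer points in a polyhedron
$\bar X\subseteq\R^{n_x}$.
For $x\in X$, the follower solves
\begin{equation}\label{eq:ll}
  \min_y\quad f^\top y\quad\st\quad
  y\in Y(x):=\{y\in\Z^{n_y}: Cx+Dy\geq b\},
\end{equation}
and $S(x)$ denotes the set of optimal solutions.
As in~\cite{HenkePess}, the leader may only choose points~$x$ with
$S(x)\neq\emptyset$.
The optimistic problem reads
\begin{equation}\label{eq:opt}
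  \min_{x\in X}\quad c^\top x+\min_y\{d^\top y: y\in S(x),\ Ax+By\geq a\},
\end{equation}
and the pessimistic problem reads
\begin{subequations}\label{eq:pess}
\begin{align}
  \min_{x\in X}\quad & c^\top x+\max_y\{d^\top y: y\in S(x)\}\\
  \st\quad & Ax+By\geq a\quad\text{for all }y\in S(x).\label{eq:cc}
\end{align}
\end{subequations}
The number of rows of $A$ and $B$ is denoted by~$m$, and
$[m]:=\{1,\dotsc,m\}$.
A problem is without coupling constraints if $m=0$.
We define the number of \emph{pessimistic coupling constraints} as $r=m$ for
Problem~\eqref{eq:pess} and as $r=0$ for Problem~\eqref{eq:opt}.

\begin{standingassumption}
  \begin{enumerate}
  \item[(i)] All data are rational and encoded in binary.
  \item[(ii)] The lower level is bounded, i.e., $Dy\geq0$ implies $y=0$.
  \item[(iii)] The polyhedron $\bar X$ is bounded and all variables are integer.
  \end{enumerate}
\end{standingassumption}

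A lower bound is stronger if it applies to more reformulations.
Hence, we also consider \emph{mixed-integer problems}, by which we mean
Problems~\eqref{eq:opt} and~\eqref{eq:pess} under (i) and~(ii) only, with any of
the variables on either level allowed to be continuous.

Solutions are points in the $x$-space.
The decision version of a problem asks, for a given rational number~$v$, if there
is a feasible~$x$ with objective value at most~$v$.
A \emph{reformulation} of a solvable problem is a mixed-integer problem whose set
of optimal solutions is mapped onto that of the given problem by some affine map.
This includes the projections used in~\cite{HenkeOpt,HenkePess}.

\section{The Price of Removing Coupling Constraints}

Figure~\ref{fig:overview} summarizes this section.
We first treat the three tractable classes and then the hard one.
Afterward, we bound the cost of moving from the hard class to the other ones from
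above and from below.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[node distance=1.2cm and 3.2cm,
    box/.style={draw,rounded corners,align=center,font=\small}]
    \node[box] (A) {Pessimistic with\\coupling constraints:\\NP-complete};
    \node[box,right=of A] (B) {Optimistic with\\coupling constraints:\\polynomial};
    \node[box,below=of B] (C) {Optimistic without\\coupling constraints:\\polynomial};
    \node[box,below=of A] (D) {Pessimistic without\\coupling constraints:\\polynomial};
    \draw[->,thick] (A) -- (B);
    \draw[->,thick] (A) -- (C);
    \draw[->,thick] (A) -- (D);
  \end{tikzpicture}
  \caption{Complexity for fixed $n_x\geq1$ and $n_y\geq2$. The cost of each arc
    is bounded in Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}.}
  \label{fig:overview}
\end{figure}

\subsection{From Bilevel Problems to Infeasible Integer Systems}

We start with a description of the sublevel sets of both problems.
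Part~(b) is the observation behind the reformulation of Zeng~\cite{Zeng}.

\begin{lemma}\label{lem:systems}
  Consider a mixed-integer problem and let $v\in\R$.
  A point $x\in X$ is feasible with objective value at most~$v$ if and only if
  there is $\bar y\in Y(x)$ with the following property.
  \begin{enumerate}
  \item[(a)] For Problem~\eqref{eq:opt}, we have $Ax+B\bar y\geq a$ and
    $c^\top x+d^\top\bar y\leq v$, and no $y\in Y(x)$ satisfies
    $f^\top y<f^\top\bar y$.
  \item[(b)] For Problem~\eqref{eq:pess}, no $y\in Y(x)$ with
    $f^\top y\leq f^\top\bar y$ satisfies any of the inequalities
    \[
      c^\top x+d^\top y>v,\qquad A_{i\cdot}x+B_{i\cdot}y<a_i,\quad i\in[m].
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  The set $Y(x)$ is compact, so $S(x)\neq\emptyset$ holds if and only if
  $Y(x)\neq\emptyset$.
  Part~(a) restates the definition.
  In~(b), the set $\{y\in Y(x):f^\top y\leq f^\top\bar y\}$ contains $S(x)$ for
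  every $\bar y\in Y(x)$, and it equals $S(x)$ for $\bar y\in S(x)$.
\end{proof}

In both cases, the condition on $(x,\bar y)$ consists of linear constraints,
integrality constraints, and the infeasibility of $r+1$ systems in~$y$.
The matrices of these systems are fixed, and their right-hand sides are affine
in~$(x,\bar y)$.

We use the following result of Barvinok and Woods~\cite{BW}.
Given a fixed number of rational polytopes in fixed dimension, one can count in
polynomial time the elements of any set that is obtained from coordinate
projections of their integer points by unions, intersections, and differences.
The optimistic case of the next statement goes back to~\cite{KQR}.

\begin{proposition}\label{prop:easy}
  Let $n_x$ and $n_y$ be fixed.
  The decision version can be solved in polynomial time
  \begin{enumerate}
  \item[(a)] for Problem~\eqref{eq:opt},
  \item[(b)] for Problem~\eqref{eq:pess} with fixed~$m$, in particular with
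    $m=0$,
  \item[(c)] for Problem~\eqref{eq:pess} with $n_y=1$, or with $n_y=2$ and
    $f\neq0$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  After scaling to integer data, strict inequalities can be replaced by weak
  ones.
  The pairs $(x,\bar y)$ in Lemma~\ref{lem:systems} are then the integer points
  of a polytope that lie in none of $r+1$ projections of integer points of
  polytopes.
  This proves (a) and~(b).

  In~(c), the set $S(x)$ lies on a line with a direction $\pi\neq0$ that does not
  depend on~$x$.
  Hence, it suffices to check the coupling constraints and the objective bound at
  the two extreme points $y^-$ and $y^+$ of~$S(x)$.
  These are characterized by $y^\pm\in Y(x)$, $f^\top y^-=f^\top y^+$, and the
  absence of $y\in Y(x)$ with $f^\top y\leq f^\top y^+$ that satisfy one of
  \[
    f^\top y<f^\top y^+,\qquad \pi^\top y<\pi^\top y^-,\qquad
    \pi^\top y>\pi^\top y^+.
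  \]
  These are three systems, so the same argument applies to $(x,y^-,y^+)$.
\end{proof}

\subsection{From Exact Cover to Pessimistic Coupling Constraints}
\label{sec:hard}

We now construct coupling constraints that restrict the digits of the leader's
decision in a suitable number system.
Let $m\geq2$ and $\gamma\geq11$ be integers, set $n=m+1$, and define
\[
  u_0=0,\qquad u_1=1,\qquad u_{j+1}=\gamma u_j-u_{j-1},\qquad \Delta=u_n.
\]
Consecutive terms are coprime, and $(\gamma-1)u_j\leq u_{j+1}\leq\gamma u_j$
holds for $j\geq1$.
Let $T\in\Z^{m\times m}$ be the tridiagonal matrix with entries $\gamma$ on the
diagonal and $-1$ next to it.
For a vector $e\in\Z^m$ of digits, we set
\[
  R(e)=\sum_{j=1}^m u_{n-j}e_j,\qquad \sigma(e)=T^{-1}e.
\]
All norms without a subscript are maximum norms.

\begin{lemma}\label{lem:numbers}
  \begin{enumerate}
  \item[(a)] We have $u_{n-j}\equiv u_{n-1}u_j\pmod\Delta$ for $0\leq j\leq n$.
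    For $j\in[m]$,
    \[
      u_{j+1}u_{n-j}-u_ju_{n-j-1}=\Delta,\qquad
      u_ju_{n-j}\leq\frac{\Delta}{\gamma-2}.
    \]
  \item[(b)] Let $e\in\Z^m$ and $\sigma=\sigma(e)$.
    Then, $\Delta\sigma_1=R(e)$ and, for $j\in[m]$,
    \[
      \sigma_j\equiv\frac{u_jR(e)}{\Delta}\pmod 1,\qquad
      |\sigma_j|\leq\frac{\|e\|}{\gamma-2},\qquad
      |\gamma\sigma_j-e_j|\leq\frac{2\|e\|}{\gamma-2}.
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  Both sides of the congruence in~(a) satisfy the recurrence in~$j$, and they
  agree modulo~$\Delta$ for $j=0,1$.
  By the recurrence, $u_{j+1}u_{n-j}-u_ju_{n-j-1}$ does not depend on~$j$, and it
  equals $\Delta$ for $j=0$.
  The inequality follows from $u_{j+1}\geq(\gamma-1)u_j$ and
  $u_{n-j-1}\leq u_{n-j}$.

  For~(b), note that $(u_{n-1},\dotsc,u_1)\,T=(\Delta,0,\dotsc,0)$, which gives
  $R(e)=\Delta\sigma_1$.
  With $\sigma_0=\sigma_n=0$, we have
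  $e_j=\gamma\sigma_j-\sigma_{j-1}-\sigma_{j+1}$.
  This yields $\sigma_j\equiv u_j\sigma_1\pmod1$ by induction.
  It also yields $\|e\|\geq(\gamma-2)\|\sigma\|$ and
  $|\gamma\sigma_j-e_j|\leq2\|\sigma\|$.
\end{proof}

Let $\alpha$ be an integer that is coprime to~$\Delta$.
We define item sizes $g_1,g_2\in[\Delta-1]$ and $g_3$ by
\[
  g_1\equiv\alpha,\qquad g_2\equiv\alpha u_{n-1}\pmod\Delta,\qquad g_3=\Delta.
\]
The follower solves the knapsack problem
\begin{equation}\label{eq:knapsack}
  \max_y\quad g^\top y\quad\st\quad g^\top y\leq x,\quad y\in\Z^3_{\geq0},
\end{equation}
and the coupling constraints are
\begin{equation}\label{eq:rows}
  \ell_j(y):=u_jy_1+u_{n-j}y_2\geq\Delta\Bigl(1-\frac{5}{2\gamma}\Bigr)
  \quad\text{for all }y\in S(x)\text{ and all }j\in[m].
\end{equation}

\begin{lemma}\label{lem:digits}
  Let $x\geq2\Delta^2$ be an integer.
  \begin{enumerate}
  \item[(a)] If $x\equiv\alpha R(e)\pmod\Delta$ for some $e\in\{-2,-1\}^m$, then
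    $x$ satisfies~\eqref{eq:rows}.
  \item[(b)] If $x$ satisfies~\eqref{eq:rows}, then
    $x\equiv\alpha R(e)\pmod\Delta$ for some $e\in\{-2,-1,0,1\}^m$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Choose $\rho\in\Z$ with $\alpha\rho\equiv x\pmod\Delta$.
  Then, $g_1y_1+g_2y_2\equiv x\pmod\Delta$ is equivalent to
  \begin{equation}\label{eq:coset}
    y_1+u_{n-1}y_2\equiv\rho\pmod\Delta.
  \end{equation}
  Since $x\geq2\Delta^2$, every solution of~\eqref{eq:coset} with
  $0\leq y_1,y_2<\Delta$ extends to a point $y\in\Z^3_{\geq0}$ with
  $g^\top y=x$.
  Such solutions exist, so $S(x)=\{y\in\Z^3_{\geq0}:g^\top y=x\}$.
  By Lemma~\ref{lem:numbers}(a), every $y\in S(x)$ satisfies
  $\ell_j(y)\equiv u_j\rho\pmod\Delta$.

  (a) Let $\sigma=\sigma(e)$.
  Lemma~\ref{lem:numbers}(b) gives $|\gamma\sigma_j-e_j|<1/2$ and thus
  $-5/(2\gamma)<\sigma_j<0$.
  For $y\in S(x)$, the number $\ell_j(y)$ is non-negative and congruent to
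  $\Delta\sigma_j$ modulo~$\Delta$.
  Hence, $\ell_j(y)\geq\Delta(1+\sigma_j)$, which implies~\eqref{eq:rows}.

  (b) Let $\tau_j\in\{0,\dotsc,\Delta-1\}$ be the residue of $u_j\rho$.
  We claim that if $\tau_j\geq u_ju_{n-j}$, then some $y\in S(x)$ has
  $\ell_j(y)=\tau_j$.
  By Lemma~\ref{lem:numbers}(a), adding $(-u_{n-j-1},u_{j+1})$ or
  $(-u_{n-j},u_j)$ to $(y_1,y_2)$ preserves~\eqref{eq:coset}.
  The first vector increases $\ell_j$ by~$\Delta$, and the second one does not
  change it.
  Starting at $(\rho,0)$, we can thus reach a solution of~\eqref{eq:coset} with
  $\ell_j(y)=\tau_j$ and $0\leq y_2<u_j$.
  It satisfies $0\leq u_jy_1=\tau_j-u_{n-j}y_2<\Delta$, so it extends to a point
  of~$S(x)$.
  This proves the claim.

  Consequently, \eqref{eq:rows} implies that $\tau_j<\Delta/(\gamma-2)$ or
  $\tau_j\geq\Delta(1-5/(2\gamma))$ for each~$j$.
  Hence, there are numbers
  \[
    \sigma_j\in\Bigl[-\frac{5}{2\gamma},\frac{1}{\gamma-2}\Bigr]
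    \quad\text{with}\quad \sigma_j\equiv\frac{u_j\rho}{\Delta}\pmod1,
    \qquad j\in[m].
  \]
  The congruence also holds for $\sigma_0=\sigma_n=0$.
  Therefore, $e=T\sigma$ is an integer vector with
  \[
    -3<-\frac52-\frac{2}{\gamma-2}\leq e_j\leq
    \frac{\gamma}{\gamma-2}+\frac5\gamma<2.
  \]
  Finally, $R(e)=\Delta\sigma_1\equiv\rho\pmod\Delta$.
\end{proof}

It remains to choose $\alpha$ so that an interval for~$x$ imposes a prescribed
linear equation on the digits.
Here, we use a theorem of Iwaniec~\cite{Iwaniec}: There is a constant~$C_1$ such
that, for all $N\geq3$, every interval of length $C_1(\log N)^2$ contains an
integer that is coprime to~$N$.

\begin{theorem}\label{thm:hard}
  The decision version of Problem~\eqref{eq:pess} is NP-complete for all fixed
  $n_x\geq1$ and $n_y\geq2$.
  Deciding feasibility is NP-hard already for $n_x=1$ and each of the following
  lower levels:
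  \begin{enumerate}
  \item[(a)] a knapsack problem~\eqref{eq:knapsack} with three item types, where,
    in addition, $A=0$;
  \item[(b)] a problem with two variables, three constraints, and $f=0$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For a given~$x$, feasibility and objective value are determined by $m+2$
  integer programs in fixed dimension.
  Thus, the problem is in NP by Lenstra's algorithm~\cite{Lenstra}.

  For~(a), we reduce from the exact cover problem~\cite{Karp}.
  Let $F_1,\dotsc,F_m$ with $m\geq2$ be non-empty subsets of~$[N]$, and set
  \[
    w_j=\sum_{i\in F_j}(4m)^i,\qquad t=\sum_{i\in[N]}(4m)^i,\qquad
    W=1+t+3\sum_{j=1}^m w_j.
  \]
  For $\xi\in\{0,1,2,3\}^m$, no carries occur in $w^\top\xi$ in base~$4m$, and
  $|w^\top\xi-t|<W$.
  Hence, $w^\top\xi\equiv t\pmod W$ holds if and only if $\xi$ is the incidence
  vector of an exact cover.

  Let $\gamma=W\Gamma$, where $\Gamma$ is the smallest power of two with
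  \[
    \Gamma>8m\bigl(3+2C_1m^2(\log(W\Gamma))^2\bigr).
  \]
  Define $h\in\Z^m$ by $h_j=\Gamma w_{n-j}$, so that $\|h\|\leq\gamma$.
  Let $\alpha=R(h)+\delta$, where $\delta\geq0$ is the smallest integer for which
  $\alpha$ is coprime to~$\Delta$.
  Since $\Delta\leq\gamma^m$, we have $\delta\leq C_1m^2(\log\gamma)^2$.
  All these numbers can be computed in polynomial time.

  By Lemma~\ref{lem:numbers}(b), $u_{n-j}R(h)/\Delta$ is congruent modulo~$1$ to
  $\sigma_{n-j}(h)$, which differs from $h_{n-j}/\gamma=w_j/W$ by at most
  $2/(\gamma-2)\leq3/\gamma$.
  Moreover, $\delta u_{n-j}/\Delta\leq2\delta/\gamma$.
  For every $e\in\Z^m$ with $\|e\|\leq2$, we thus obtain
  \begin{equation}\label{eq:character}
    \frac{\alpha R(e)}{\Delta}\equiv\frac{w^\top e}{W}+\theta(e)\pmod1
    \quad\text{with}\quad
    |\theta(e)|\leq\frac{2m(3+2\delta)}{\gamma}<\frac1{4W}.
  \end{equation}
  Let $t'=t-2\sum_jw_j$ and
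  \[
    X=\Bigl\{x\in\Z:\Bigl|\frac x\Delta-(2\Delta+1)-\frac{t'}W\Bigr|
    \leq\frac1{4W}\Bigr\}.
  \]
  Because $|t'|\leq W-1$, all $x\in X$ satisfy $x\geq2\Delta^2$.

  Suppose that $\xi$ is the incidence vector of an exact cover, and let
  $e_j=\xi_j-2$.
  Then, $w^\top e=t'$.
  By~\eqref{eq:character}, $x=\Delta(2\Delta+1+t'/W+\theta(e))$ is an integer
  in~$X$ that is congruent to $\alpha R(e)$ modulo~$\Delta$.
  It is feasible by Lemma~\ref{lem:digits}(a).
  Conversely, let $x\in X$ be feasible and take $e$ from
  Lemma~\ref{lem:digits}(b).
  By~\eqref{eq:character}, $(w^\top e-t')/W$ has distance less than $1/(2W)$ from
  an integer.
  Hence, $w^\top e\equiv t'\pmod W$, and $\xi_j=e_j+2$ defines an exact cover.

  For~(b), recall that $S(x)=\{y\in\Z^3_{\geq0}:g^\top y=x\}$ for all $x\in X$.
  Since $g_1$ and~$g_3$ are coprime, we can compute $y^0\in\Z^3$ and
  $U\in\Z^{3\times2}$ such that the integer solutions of $g^\top y=x$ are the
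  points $xy^0+Uz$ with $z\in\Z^2$.
  We let the follower choose~$z$ subject to $xy^0+Uz\geq0$ with zero objective.
  Larger dimensions are obtained by adding variables that are fixed to zero.
\end{proof}

By Proposition~\ref{prop:easy}(c), neither the three item types in~(a) nor the
two variables in~(b) can be reduced, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{From Pessimistic Problems with to Problems without Coupling
  Constraints}

Next, we show that one copy of the lower level is enough if the follower also
names a violated coupling constraint in binary.

\begin{theorem}\label{thm:upper}
  Given Problem~\eqref{eq:pess} with $m\geq1$, one can compute in polynomial time
  an integer bilevel problem without coupling constraints that has the same
  set~$X$ and $\lceil\log_2m\rceil+1$ additional binary lower-level variables.
  Its optimistic and pessimistic versions have the same objective function.
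  If Problem~\eqref{eq:pess} is feasible, both versions have the same optimal
  solutions and the same optimal value as Problem~\eqref{eq:pess}.
\end{theorem}
\begin{proof}
  We may assume that $A$, $B$, $a$, and $f$ are integer.
  Consider the polytope $\{(x,y):x\in\bar X,\ Cx+Dy\geq b\}$.
  By linear programming, we find an integer $M\geq1$ that, on this polytope,
  exceeds all functions $A_{i\cdot}x+B_{i\cdot}y-a_i+1$ as well as the
  differences between the largest and the smallest value of $d^\top y$ and of
  $c^\top x+d^\top y$.
  Let $\beta=\lceil\log_2m\rceil$ and fix a surjection
  $i\colon\{0,1\}^\beta\to[m]$.
  The new follower solves
  \begin{align*}
    \min_{y,z,\varepsilon}\quad & M(2f^\top y-\varepsilon)-d^\top y\\
    \st\quad & y\in Y(x),\quad z\in\{0,1\}^\beta,\quad\varepsilon\in\{0,1\},\\
    & A_{i(\zeta)\cdot}x+B_{i(\zeta)\cdot}y-a_{i(\zeta)}+1
      \leq M(1-\varepsilon+\|z-\zeta\|_1)
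      \quad\text{for all }\zeta\in\{0,1\}^\beta.
  \end{align*}
  There are fewer than $2m$ new inequalities, and $\|z-\zeta\|_1$ is affine
  in~$z$ on $\{0,1\}^\beta$.
  For $\varepsilon=0$, these inequalities are redundant.
  For $\varepsilon=1$, they state that $y$ violates the coupling constraint with
  index~$i(z)$.

  By the choice of~$M$, the follower first minimizes the integer
  $2f^\top y-\varepsilon$ and then maximizes $d^\top y$.
  Thus, every optimal response has $y\in S(x)$, and it has $\varepsilon=1$ if and
  only if $x$ violates~\eqref{eq:cc}.
  Moreover, all optimal responses have the same value $d^\top y$, which is the
  maximum over $S(x)$ if $\varepsilon=0$.
  We let the leader minimize $c^\top x+d^\top y+M\varepsilon$.
  This is the original objective value if $x$ satisfies~\eqref{eq:cc}.
  Otherwise, it is larger than the value of every feasible point.
\end{proof}

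\subsection{A Lower Bound for All Reformulations}

We finally prove that the optimal solutions of a bilevel problem with few
variables and few pessimistic coupling constraints contain many midpoints,
whereas those from Section~\ref{sec:hard} do not.
We say that a set~$E$ has a \emph{midpoint coloring} with $N$~colors if it can be
partitioned into at most $N$~classes such that the midpoint of any two points of
the same class lies in~$E$.

Motivated by Lemma~\ref{lem:systems}, we first study infeasible systems.
Let $H\in\Z^{k\times q}$ have entries of absolute value at most~$2^L$ with
$L\geq1$, and suppose that $Hy\leq0$ implies $y=0$.
We fix a subset of the rows and write $Hy\preceq h$ for the system in which these
rows are strict inequalities and the other ones are weak.
For $0\leq i\leq q$, let
\[
  K(h)=\{y\in\R^q:Hy\preceq h\},\qquad
  E=\{h\in\R^k:K(h)\cap(\Z^i\times\R^{q-i})=\emptyset\}.
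\]
All constants hidden in the $O$-notation are absolute.
We use the flatness theorem in the form of Kannan and Lovász~\cite{KL}: A convex
body in~$\R^i$ without interior integer points has width $O(i^2)$ along some
$\pi\in\Z^i\setminus\{0\}$.

\begin{lemma}\label{lem:list}
  Let $i\geq1$.
  There are an integer $\omega=O(q^2)$ and a list of at most $(2kqL)^{O(q)}$
  triples $(\lambda,\mu,\pi)$ with $\lambda,\mu\in\R^k_{\geq0}$, a primitive
  vector $\pi\in\Z^i$, and
  \begin{equation}\label{eq:dual}
    \lambda^\top H=(\pi^\top,0)=-\mu^\top H,\qquad \|\pi\|\leq2^{O(q^2L)},
  \end{equation}
  such that every $h\in E$ with $K(h)\neq\emptyset$ satisfies
  $(\lambda+\mu)^\top h\leq\omega$ for some triple in the list.
\end{lemma}
\begin{proof}
  Let $h\in E$ with $K(h)\neq\emptyset$.
  The closure of $K(h)$ is the polytope $\{y:Hy\leq h\}$, and its projection onto
  the first $i$ coordinates has no interior integer point.
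  If the projection is not full-dimensional, it has width zero along an integer
  direction because $H$ is rational.
  Otherwise, the flatness theorem applies.
  In both cases, the width along some $\pi\in\Z^i\setminus\{0\}$ is at most
  $\omega/2$ for a suitable $\omega=O(q^2)$.
  By duality, there are $\lambda,\mu\geq0$ that satisfy the equations
  in~\eqref{eq:dual} and $(\lambda+\mu)^\top h\leq\omega/2$.
  We may choose them so that their supports $I$ and $J$ each index linearly
  independent rows of~$H$.

  Let $\mathcal C$ be the cone of all non-negative pairs that are supported in
  $I$ and~$J$ and satisfy the equations in~\eqref{eq:dual} for some real~$\pi$.
  By linear independence, every non-zero pair in~$\mathcal C$ has $\pi\neq0$.
  For $y^0\in K(h)$ and every pair in~$\mathcal C$, we have
  \begin{equation}\label{eq:monotone}
    (\lambda+\mu)^\top h=(\lambda+\mu)^\top(h-Hy^0)
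    \quad\text{and}\quad h-Hy^0\geq0.
  \end{equation}
  Hence, this quantity is monotone on $\mathcal C$ with respect to the
  component-wise order.

  By Cramer's rule and Carathéodory's theorem, our pair $(\lambda,\mu)$ is a
  non-negative combination of at most $2q$ non-zero integer vectors
  of~$\mathcal C$ with entries at most $2^{O(q^2L)}$.
  If some coefficient is at least~$1$, we replace $(\lambda,\mu)$ by the
  corresponding vector, which is component-wise not larger.
  Thus, we may assume that all entries of $(\lambda,\mu)$ are at most
  $2^{O(q^2L)}$, while $\pi$ is still a non-zero integer vector.
  Again by Cramer's rule, all non-zero entries are at least $2^{-O(q^2L)}$.

  Now consider all pairs obtained in this way as $h$ varies.
  We group them by their supports and by the values $\lfloor\log_2(\cdot)\rfloor$
  of their non-zero entries.
  There are at most $(k+1)^{2q}\,O(q^2L)^{2q}$ groups, and we select one pair from
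  each.
  The selected pair is component-wise at most twice as large as any other pair of
  its group.
  By~\eqref{eq:monotone}, it satisfies $(\lambda+\mu)^\top h\leq\omega$ for all
  $h$ that gave rise to this group.
  Dividing the triple by the greatest common divisor of the entries of~$\pi$
  preserves this inequality.
\end{proof}

\begin{proposition}\label{prop:coloring}
  For $q\geq1$, the set $E$ has a midpoint coloring with $N$ colors, where
  $\log_2N\leq(q+1)^{O(q)}\log_2(2kL)$.
\end{proposition}
\begin{proof}
  We construct the coloring by induction on~$i$, allowing $q=0$ in the base case.
  We first color those $h$ with $K(h)=\emptyset$.
  By Motzkin's transposition theorem, $K(h)$ is empty if and only if there is
  $\lambda\geq0$ with $\lambda^\top H=0$ such that $\lambda^\top h<0$, or such
  that $\lambda^\top h\leq0$ and $\lambda$ is positive on a strict row.
  After decomposing~$\lambda$, we may assume that it generates an extreme ray of
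  $\{\lambda\geq0:\lambda^\top H=0\}$.
  These rays are determined by their supports, which have at most $q+1$ elements.
  We use the ray as the color of~$h$.
  For a fixed ray, the above condition on~$h$ is convex, so midpoints stay
  in~$E$.
  This takes at most $(k+1)^{q+1}$ colors and settles the case $i=0$.

  Now let $i\geq1$ and $h\in E$ with $K(h)\neq\emptyset$.
  Choose a triple $(\lambda,\mu,\pi)$ for~$h$ from Lemma~\ref{lem:list} and set
  $z=\lfloor-\mu^\top h\rfloor$.
  Then,
  \begin{equation}\label{eq:slab}
    z\leq-\mu^\top h,\qquad\lambda^\top h\leq z+\omega+1.
  \end{equation}
  The extended Euclidean algorithm yields a unimodular change of the integer
  variables that depends only on~$\pi$, has entries at most $2^{O(q^3L)}$, and
  turns $(\pi^\top,0)\,y$ into the first variable~$y_1$.
  We write the transformed system as $H_1y_1+H'y'\preceq h$.
  The matrix $H'$ satisfies our assumptions with $q-1$, $i-1$, and $O(q^3L)$ in
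  place of $q$, $i$, and~$L$.
  Let $E'$ be its set of infeasible right-hand sides, colored by induction.
  Since $h\in E$, we have
  \[
    h^\nu:=h-(z+\nu)H_1\in E'\quad\text{for }\nu=0,\dotsc,\omega+1.
  \]
  We define the color of~$h$ to consist of the triple, the parity of~$z$, and the
  colors of $h^0,\dotsc,h^{\omega+1}$.

  Let $h$ and $\tilde h$ have the same color, and suppose that the system with
  right-hand side $(h+\tilde h)/2$ has a mixed-integer solution $(y_1,y')$.
  The number $\bar z=(z+\tilde z)/2$ is an integer.
  By~\eqref{eq:dual} and the average of~\eqref{eq:slab} for $h$ and~$\tilde h$,
  \[
    \bar z\leq-\mu^\top\frac{h+\tilde h}2\leq y_1
    \leq\lambda^\top\frac{h+\tilde h}2\leq\bar z+\omega+1.
  \]
  Thus, $y_1=\bar z+\nu$ for some $\nu\in\{0,\dotsc,\omega+1\}$, and
  $H'y'\preceq(h^\nu+\tilde h^\nu)/2$ holds.
  This is impossible because $h^\nu$ and $\tilde h^\nu$ have the same color.

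  It remains to count.
  The recursion has depth at most~$q$, so the parameter~$L$ never exceeds
  $L^*=(q+1)^{O(q)}L$.
  If $N_j$ is the largest number of colors used for a system with $j$ integer
  variables in the recursion, we have
  \[
    \log_2N_j\leq O\bigl(q\log_2(2kqL^*)\bigr)+(\omega+2)\log_2N_{j-1},
  \]
  and $\log_2N_0$ is bounded by the first term.
  Since $\omega=O(q^2)$, the claim follows.
\end{proof}

Together with Lemma~\ref{lem:systems}, this yields a structural result that holds
for all mixed-integer linear bilevel problems with a bounded lower level.

\begin{theorem}\label{thm:structure}
  There is a constant $C_2$ with the following property.
  Consider a mixed-integer problem of encoding length $s\geq2$ with $p$ integer
  and any number of continuous upper-level variables, $q\geq1$ lower-level
  variables, and $r$ pessimistic coupling constraints.
  Then, its set of optimal solutions has a midpoint coloring with $N$ colors,
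  where
  \[
    \log_2N\leq p+(r+1)\,(q+1)^{C_2q}\log_2s.
  \]
\end{theorem}
\begin{proof}
  We may assume that an optimal solution exists.
  We apply Lemma~\ref{lem:systems} with $v$ being the optimal value and choose a
  point $\bar y$ for each optimal~$x$.
  Each of the $r+1$ infeasible systems contains the rows of the lower level.
  After scaling, it satisfies the assumptions of Proposition~\ref{prop:coloring}
  with $k,L=O(s)$.
  We color $x$ by the parities of the at most $p+q$ integer components of
  $(x,\bar y)$ and by the colors of the $r+1$ right-hand sides.

  If two optimal solutions have the same color, the midpoint of the two pairs
  $(x,\bar y)$ satisfies all linear and integrality constraints.
  The right-hand sides are affine in $(x,\bar y)$, so all $r+1$ systems are
  infeasible at the midpoint as well.
  By Lemma~\ref{lem:systems}, the midpoint of the two solutions is optimal.
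\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
  For every $m\geq2$, there is a feasible instance of Problem~\eqref{eq:pess} with
  one upper-level variable, a knapsack problem with three item types as its lower
  level, $m$ coupling constraints, and encoding length $O(m^2)$ such that each of
  its reformulations satisfies
  \[
    p+(r+1)\,(q+1)^{C_2q}\log_2s\geq m.
  \]
  Here, $p$, $q\geq1$, $r$, and $s$ are the parameters of the reformulation as in
  Theorem~\ref{thm:structure}.
\end{theorem}
\begin{proof}
  We take \eqref{eq:knapsack} and~\eqref{eq:rows} with $\gamma=11$, $\alpha=1$,
  $X=\{2\Delta^2,\dotsc,2\Delta^2+\Delta-1\}$, $c=0$, and $d=0$.
  All feasible points are optimal.
  For $e\in\{-2,-1\}^m$, let $x(e)$ be the point of~$X$ that is congruent to
  $R(e)$ modulo~$\Delta$.
  It is feasible by Lemma~\ref{lem:digits}(a).

  We claim that $(x(e)+x(e'))/2$ is infeasible for $e\neq e'$.
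  Otherwise, this point is an integer, and by Lemma~\ref{lem:digits}(b) it is
  congruent to $R(e'')$ for some $e''\in\{-2,-1,0,1\}^m$.
  The vector $h=2e''-e-e'$ then satisfies $R(h)\equiv0\pmod\Delta$ and
  $\|h\|\leq6$.
  By Lemma~\ref{lem:numbers}(b), $\sigma(h)$ is an integer vector of norm at most
  $6/9$.
  Hence, $h=0$.
  This is impossible because $e+e'$ has an odd entry.

  Now consider a reformulation.
  For each of the $2^m$ vectors~$e$, choose an optimal solution that is mapped
  to~$x(e)$.
  If two of them had the same color in Theorem~\ref{thm:structure}, their midpoint
  would be optimal.
  Since the map is affine, the midpoint of their images would be feasible, which
  contradicts the claim.
  Thus, there are at least $2^m$ colors.
\end{proof}

Rearranging the inequality gives the following two consequences.

\begin{corollary}\label{cor:lower}
  Consider reformulations of the instances from Theorem~\ref{thm:lower} as
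  $m\to\infty$.
  \begin{enumerate}
  \item[(a)] If they are optimistic or have no coupling constraints, and if
    $p\leq m/2$ and $s\leq2^{\sqrt m}$, then $q=\Omega(\log m/\log\log m)$.
  \item[(b)] If $p$ and $q$ are fixed, then $s\geq2^{\Omega(m/(r+1))}$.
    In particular, polynomial size requires $r=\Omega(m/\log m)$ pessimistic
    coupling constraints.
  \end{enumerate}
\end{corollary}

Continuous upper-level variables are free in these bounds, whereas continuous
lower-level variables are counted.
The latter is necessary because a continuous follower can be used to model binary
variables~\cite{Audet}.

\section{Conclusion}

For bounded integer problems in fixed dimension, pessimism and coupling
constraints are each tractable on their own, but their combination is
NP-complete.
The equivalence of the four classes of bilevel problems thus has a price, which
is paid in variables.
Logarithmically many additional binary variables in the lower level always
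suffice.
Almost as many are necessary, unless the reformulation has superpolynomial size
or linearly many integer upper-level variables.
In fixed dimension, pessimistic coupling constraints cannot even be aggregated
into substantially fewer ones at polynomial size.

A factor of order $\log\log m$ remains between Theorem~\ref{thm:upper} and
Corollary~\ref{cor:lower}(a), and we have not been able to remove it.
It would disappear if the factor $(q+1)^{O(q)}$ in
Proposition~\ref{prop:coloring} could be replaced by~$2^{O(q)}$.

\end{document}
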